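# Federated Learning under Correlated and Time-Varying Client Participation: A Capacity Formula for the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in federated learning are usually proved for one participation pattern, or for the worst pattern in a class. We determine the minimax rate of smooth non-convex stochastic optimization, up to logarithmic factors, separately for **every** participation process with independent rounds. Availability may be unequal, time-varying and arbitrarily correlated across clients, and the data may be arbitrarily heterogeneous. The rate is governed by one number, the *capacity* of the process, which is defined by a Gaussian mean estimation problem. Up to logarithms and the cost of one initial gradient, an $\epsilon$-stationary point can be found exactly when the capacity exceeds $\Delta L/\epsilon^2$. A single algorithm attains this rate using only sample traces of availability. The lower bound covers all randomized algorithms, even those that know the future schedule. For cyclic participation, the optimal number of rounds is $\tilde\Theta\big((\bar K+\sqrt N/S)\Delta L\epsilon^{-2}+\Delta L\sigma^2/(SI\epsilon^4)\big)$. For independent clients with unequal availability, communication depends on the quadratic mean of their waiting times, while the statistical cost depends on the power mean of order $1/2$.

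**Table 1.** Rounds needed to find an $\epsilon$-stationary point, written as $\alpha\frac{\Delta L}{\epsilon^2}+\beta\frac{\Delta L\sigma^2}{I\epsilon^4}$ with initialization terms omitted. The patterns and the power means $M_q$ are defined in Section 3.2. The delays $\tau_{\max}$ and $\tau_{\rm avg}$ are the maximum and the time average of the staleness of the stalest client. Our entries are both upper and lower bounds, up to powers of $\log N$, when $\Delta L/\epsilon^2\gtrsim N$.

| Setting | Result | $\alpha$ | $\beta$ |
|---|---|---|---|
| Uniform sampling | SCAFFOLD-M [6] | $1+N^{2/3}/S$ | $1/S$ |
| | This paper | $1+\sqrt N/S$ | $1/S$ |
| Cyclic | Amplified SCAFFOLD [8] | $\bar KN/S$ | $1/S$ |
| | This paper | $\bar K+\sqrt N/S$ | $1/S$ |
| Unequal availability | FedSUM [19] | $\tau_{\max}$ | $(1+\tau_{\rm avg})/N$ |
| | This paper, independent clients | $1+M_2/\sqrt N$ | $M_{1/2}/N$ |
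| | This paper, nested clients | $M_1$ | $M_{1/2}/N$ |

## 1 Introduction

A federated server does not decide which devices are online. Some devices appear far more often than others, whole regions disappear together, and the pattern changes during the day. Crawshaw and Liu [8] showed that $O(\epsilon^{-2})$ rounds, linear speedup and insensitivity to data heterogeneity are compatible with periodic participation. Their analysis needs all clients to have equal expected weight over windows of known length, which they identify as a limitation. It also leaves open whether the dependence on the pattern can be improved.

Behind both issues lies a more basic question: *given a law of client availability, how fast can any algorithm train?* Periods, delays and marginal probabilities do not determine the answer. As we will see, two laws with the same marginals can differ in complexity by a factor of about $\sqrt N$.

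We answer this question for all processes with independent rounds. Moving a distance $r$ changes each client gradient by at most $Lr$. To keep descending, the server must estimate the mean of these changes to accuracy $\epsilon$ from the clients that appear. We prove that this estimation problem, taken over all scales $r$, accounts for the entire difficulty of the optimization problem.

We make three contributions.

- We define the capacity $\mathcal C_\epsilon(R)$ of the first $R$ rounds. One algorithm reaches gradient norm $O(\epsilon\log N)$ whenever $\mathcal C_\epsilon(R)\gtrsim\Delta L/\epsilon^2$, apart from initialization (Theorem 1).
- We prove that no algorithm gets below $\epsilon/5$ when $\mathcal C_\epsilon(R)\log(2R)\lesssim\Delta L/\epsilon^2$ (Theorem 2). This holds for each fixed law of participation.
- We evaluate the rate for cyclic participation and for unequal availability. Among stationary laws with given marginals, independent clients are best and nested clients are worst, up to logarithms.

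Section 2 reviews earlier work and Section 3 defines the model and the capacity. Section 4 presents the algorithm and the results. All proofs are in the appendices.

## 2 Related Work

**Client Participation.** SCAFFOLD [12] removes the effect of data heterogeneity under uniform sampling, and momentum improves its rate [6]. Periodic and cyclic patterns are treated in [7, 8, 17], and delay-based guarantees appear in [10, 19]. Xiang et al. [18] allow unknown time-varying probabilities, assuming bounded gradient dissimilarity and independence across both clients and rounds. Horváth and Richtárik [11] give non-convex upper bounds for arbitrary sampling. To our knowledge, no earlier work gives matching bounds for each participation law.

**Lower Bounds.** Gated chains come from Carmon et al. [4], and concentrating the noise at the front of the chain comes from Arjevani et al. [1]. Patel et al. [13] treat intermittent communication. Tyurin [16] handles arbitrary prescribed computation speeds, for zero-respecting algorithms and with only the average objective assumed smooth.

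The closest construction is due to Peng, Tang and Jia [14]. They hide each direction of a chain in the average of a table of weakly biased signs. This gives the bound $\Omega(\sqrt N\Delta L/\epsilon^2)$ for individually smooth finite sums, with exact gradients and indices chosen by the algorithm. We also hide directions in averages. Our new step turns an arbitrary covariance among the clients into a stage of the chain, with noise, at a cost that an algorithm can match.

**Estimation and Variance Reduction.** Chen, Valiant and Valiant [5] study worst-case mean estimation under a known sampling law, using linear weights derived from a least favorable covariance. Brown-Cohen [3] computes such weights by online gradient descent [21]. We use both ideas and add a stopping rule. Our outer loop combines the normalized steps of SPIDER [9] with nested or tree-structured gradient differences [2, 20].

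## 3 Problem Setup

There are $N\ge2$ clients with objectives $f_i(x)=\mathbb E_\xi F_i(x;\xi)$, and $f=\frac1N\sum_if_i$. The starting point is $0$ and the dimension is arbitrary.

**Assumption 1.** **(a)** $f(0)-\inf f\le\Delta$. **(b)** Every $\nabla f_i$ is $L$-Lipschitz. **(c)** For all $i$ and $x$, $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

No similarity between clients is assumed. For an accuracy parameter $\epsilon>0$, put
$$\Lambda=\frac{\Delta L}{\epsilon^2},\qquad \nu^2=\frac{\sigma^2}{I\epsilon^2},$$
where $I\ge2$ is the number of local queries per round. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal positive constants.

### 3.1 Participation Framework

Let $A_t\subseteq[N]$ be the set of clients participating in round $t$.

**Assumption 2.** The sets $A_1,A_2,\ldots$ are independent of each other, of the gradient samples and of the algorithm's random seed. Their laws are arbitrary and may depend on $t$.

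In round $t$, each client in $A_t$ makes up to $I$ queries. A query at $x$ returns $F_i(x;\xi)$ and $\nabla F_i(x;\xi)$ for a fresh sample $\xi$. The query point may depend on the seed, on $A_1,\ldots,A_t$, on all replies from earlier rounds, and on that client's replies in the current round. After round $R$ the server outputs a point $\hat x$. The objectives are fixed before participation is drawn.

In a *warm start* the server is given $\nabla f(0)$, much as control variates are initialized from all clients in [6, 8]. Set $N_0=0$ for a warm start and $N_0=N$ otherwise.

**Resolving a covariance.** Let $u=\mathbf 1/N$. For an $N\times N$ matrix $G\succeq0$, call $|G|=\max_i\sqrt{G_{ii}}$ its *radius*. For a vector $n$ of participation counts, define
$$V(G,n)=\min_{a\in\mathbb R^N:\ a_i=0\text{ if }n_i=0}\Big\{(a-u)^\top G(a-u)+\nu^2\sum_{i:n_i>0}\frac{a_i^2}{n_i}\Big\}.\tag{1}$$
This is the conditional variance of $u^\top z$, where $z\sim\mathcal N(0,G)$, given $n_i$ observations of each $z_i$ with independent $\mathcal N(0,\nu^2)$ errors. We say that $n$ *resolves* $G$ if $V(G,n)\le1$.

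**Capacity.** A *window* $J$ is an interval of rounds, and $n_J$ is its vector of counts. A matrix $G$ *blocks* $J$ if $\mathbb P(n_J\text{ resolves }G)<1/2$. The *price* of a single round is $1$. The price of a longer window is
$$\pi(J)=\inf\{|G|:G\text{ blocks }J\}\in[1,\infty].$$
The *capacity* is the cheapest total price of the training run:
$$\mathcal C_\epsilon(R)=\min\Big\{\sum_l\pi(J_l):\ J_1,J_2,\ldots\text{ are windows partitioning }[R]\Big\}.\tag{2}$$
It depends only on the participation laws and on $\nu$. It lies in $[1,R]$ and is nondecreasing in $\epsilon$.

For example, noiseless full participation has capacity $R$. If $j$ clients leave permanently after round $t_0$, the capacity never exceeds $t_0+N/j$.

### 3.2 Specific Participation Patterns

**Cyclic Participation** [7, 8]. The clients form $\bar K$ equal groups that become active in turn. Each round draws a fresh uniform subset of $S$ clients from the active group. Uniform sampling is the case $\bar K=1$.

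**Stationary Participation.** The sets $A_t$ share one law, with marginals $p_i=\mathbb P(i\in A_t)$ ordered as $0<p_1\le\cdots\le p_N$. The power means of the waiting times are
$$M_q=\Big(\frac1N\sum_ip_i^{-q}\Big)^{1/q}.$$
Clients are *independent* if the events $\{i\in A_t\}$ are independent. They are *nested* if $A_t=\{i:U_t\le p_i\}$ for a single uniform variable $U_t\in[0,1]$, which models a shared network condition.

## 4 Algorithm and Analysis

### 4.1 Algorithm Overview

The basic operation is a *poll* with a matrix $G\succ0$. The server sends the same request to all participating clients in successive rounds. It stops after the first round in which the counts accumulated during the poll resolve $G$. The poll returns the minimizer $a$ in (1) and the average answer $\bar g_i$ of each client that appeared.

The matrices are learned from $m$ *traces*, which are independent copies of $(A_1,\ldots,A_R)$. Traces can be simulated or taken from availability logs, and they require no gradient computations. We pad each trace with $A_t=[N]$ for $t>R$, so that every poll on it terminates. Set
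$$h=\lceil\log_2N\rceil,\quad T=\Big\lceil\frac{\Lambda}{h+1}\Big\rceil,\quad m=\lceil8N^2\log(200Rh)\rceil,\quad \mathcal H=\{H\succeq0:|H|\le1\}.$$

> **Algorithm 1**
>
> **Learn$(t,\rho)$.** Set $H_1=0$. For $s=1,\ldots,m$:
>
> 1. Compute the weights $a$ of a poll with matrix $\rho^2(H_s+\mathrm{Id})$, started at round $t$ of trace $s$.
> 2. Set $Z_s=\rho^2(a-u)(a-u)^\top$.
> 3. Let $H_{s+1}$ be the Frobenius projection of $H_s+\frac N{\sqrt m}Z_s$ onto $\mathcal H$.
>
> Return the list $H_1,\ldots,H_m$.
>
> **Main loop.** Set $x_0=0$. For $k=0,\ldots,T-1$:
>
> 1. If $2^h$ divides $k$, set $\rho_k=N$. Poll with matrix $2N^2\,\mathrm{Id}$, requesting the average of $I$ stochastic gradients at $x_k$. Set $g_k=\frac1N\sum_i\bar g_i$. With a warm start, use $g_0=\nabla f(0)$ instead of the first poll.
> 2. Otherwise let $\rho_k$ be the largest power of two dividing $k$, and let $t$ be the next round. Draw $H$ uniformly from Learn$(t,\rho_k)$. Poll with matrix $\rho_k^2(H+\mathrm{Id})$, requesting an estimate of $\nabla f_i(x_k)-\nabla f_i(x_{k-\rho_k})$ from $\lfloor I/2\rfloor$ samples at each point. Set $g_k=g_{k-\rho_k}+\sum_ia_i\bar g_i$.
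> 3. Set $x_{k+1}=x_k-\frac\epsilon L\,g_k/\|g_k\|$, with no move if $g_k=0$.
>
> Return a uniformly random element of $x_0,\ldots,x_{T-1}$. If the $R$ rounds run out first, return $0$.

The algorithm never computes the capacity, and it needs neither a period nor the participation probabilities.

### 4.2 Main Results

Assumption 2 is in force in all results of this section.

**Theorem 1.** *Suppose that Assumption 1 holds and $\mathcal C_\epsilon(R)\ge150(\Lambda+N_0)$. Then, with probability at least $0.9$, Algorithm 1 returns a point with*
$$\|\nabla f(\hat x)\|\le160(h+1)\epsilon.$$

**Theorem 2.** *Suppose that $\mathcal C_\epsilon(R)\log(2R)\le c\Lambda$. Then for every randomized algorithm there is an instance satisfying Assumption 1 on which*
$$\mathbb P\big(\|\nabla f(\hat x)\|\ge\epsilon/5\big)\ge0.9.$$
*This holds even if the algorithm has a warm start and knows $A_1,\ldots,A_R$ in advance.*

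Let $\mathcal E(R)$ be the infimum of all $e$ such that some algorithm achieves $\|\nabla f(\hat x)\|\le e$ with probability at least $1/2$ on every instance. Define the critical accuracy
$$\epsilon_R=\inf\{\epsilon>0:\epsilon^2\,\mathcal C_\epsilon(R)\ge\Delta L\}.$$

**Corollary 1 (Minimax rate).** *With a warm start, for every process and every $R\ge1$,*
$$\frac{c\,\epsilon_R}{\sqrt{\log(2R)}}\ \le\ \mathcal E(R)\ \le\ C\,\epsilon_R\log N.$$
*The same holds without a warm start whenever $\Delta L/\epsilon_R^2\ge300N$.*

For time-homogeneous patterns the factor $\log(2R)$ can be removed. Let $w_t(G)$ be the least $w\ge1$ such that $G$ does not block $[t,t+w-1]$. This is the median time needed to resolve $G$ from round $t$. Put
$$\Gamma^-=\sup_{1\le|G|\le2N}\ \inf_t\frac{w_t(G)}{|G|},\qquad \Gamma^+=\sup_{1\le|G|\le2N}\ \sup_t\frac{w_t(G)}{|G|}.$$
For stationary participation these coincide, and we write $\Gamma$.

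**Corollary 2.** *Suppose that $\Lambda\ge CN$. The conclusion of Theorem 1 holds if $R\ge C\,\Gamma^+\Lambda$. The conclusion of Theorem 2 holds if $R\le c\,\Gamma^-\Lambda$.*

**Local Steps and Foresight.** Algorithm 1 uses only minibatches at two points per round. Theorem 2 allows adaptive local computation and knowledge of the entire schedule. In the regimes of Corollary 1, neither ability improves the minimax error by more than logarithmic factors.

### 4.3 Application to Participation Patterns

By Corollary 2 and a rescaling of $\epsilon$, the following estimates give the entries of Table 1.

**Corollary 3 (Cyclic participation).**
$$\Gamma^-\asymp\Gamma^+\asymp\bar K+\frac{\sqrt N}S+\frac{\nu^2}S.$$

The cost of the cycle and the cost of sampling therefore add. The communication coefficient stated in [8] is $\bar KN/S$. Their general bound gives $N/S$ if the exact sampling probability $S\bar K/N$ is inserted. The optimal coefficient is smaller than even this by a factor of order $\min\{\sqrt N,\,N/(S\bar K)\}$, up to logarithms.

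**Corollary 4 (Stationary participation).** *Let $\lambda=\log(eN)$. Every stationary law satisfies*
$$1+\frac{M_2}{\sqrt{N\lambda}}+\frac{\nu^2M_{1/2}}{N\lambda^2}\ \lesssim\ \Gamma\ \lesssim\ M_1+\frac{\nu^2M_{1/2}}N.$$
*For independent clients, $\Gamma\lesssim1+M_2/\sqrt N+\nu^2M_{1/2}/N$. For nested clients, $\Gamma\gtrsim M_1/\lambda$.*

The mean $M_{1/2}$ is very tolerant of rare clients. Suppose one client has $p_1\le N^{-2}$ and the others are always present. Then $M_{1/2}$ is about $N$ times smaller than the mean waiting time, and $N^2$ times smaller than the longest one. The arithmetic mean governs the statistical term in [16]. There is no conflict, because that setting does not require each $f_i$ to be smooth.

**Noise and Correlation Interact.** In general the rate is not a noiseless term plus a statistical term determined by the marginals. Let each round contain everyone with probability $N^{-3/5}$, and one uniform client otherwise. Without noise, $\Gamma\lesssim\sqrt N$ by comparison with uniform sampling. For $\nu^2=N^{9/10}$ we also have $\nu^2M_{1/2}/N\le\sqrt N$. However, resolving $4\mathbf 1\mathbf 1^\top$ requires $3\nu^2$ appearances, so $\Gamma\gtrsim N^{3/5}$.

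### 4.4 Proof Sketch

For the upper bound, the stopping rule makes each poll accurate for its own matrix. Online learning converts this into accuracy for the unknown Gram matrix of the true gradient differences. A poll of radius $\rho$ occupies rounds of expected total price $O(\rho)$, and the radii sum to at most $\Lambda+N_0$. A run that does not finish therefore yields a cheap partition of $[R]$, which large capacity rules out.

For the lower bound, we turn each blocking matrix $G$ into a stage of a chain. The clients hold Gaussian vectors, and the next stage is invisible until their mean has been located. Conditioning on one noisy observation of the mean reduces its size to $O(1)$ while keeping it hard to estimate. The stage then uses only $O(|G|\epsilon^2/L)$ of the objective gap. A cheap partition thus gives a chain that outlasts all $R$ rounds.

## 5 Conclusion

For participation that is independent across rounds, one capacity determines the minimax rate of non-convex federated optimization up to logarithms, and one algorithm attains it.

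**Limitations.** The logarithmic gaps remain, as does the exact cost of a cold start when $\Lambda\lesssim N$. The lower bound uses high dimension. Algorithm 1 needs availability traces and computations with $N\times N$ matrices, and we have not tested it empirically. Assumption 2 drops the balance condition of [8] but excludes the dependence between rounds that [8] permits. Our main reduction, Lemma 6, holds for dependent processes too, but we do not have a matching algorithm for them.

## A Proof of Theorem 1

### A.1 Preliminary Definitions

We use three immediate consequences of (1):

- $V(G,n)$ is nonincreasing in each $n_i$, and $V(G,0)=u^\top Gu\le|G|^2$.
- Halving $\nu^2$ reduces $V$ by at most a factor of two.
- $(a-u)^\top G(a-u)\le|G|^2\|a-u\|_1^2$.

In this appendix we also pad the real process with $A_t=[N]$ for $t>R$, and we let the algorithm run to completion. If this run finishes by round $R$, it coincides with the actual run.

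Fix $t$ and $\rho$. For $H\in\mathcal H$, let $\bar Z(H)=\mathbb E[\rho^2(a-u)(a-u)^\top]$, where $a$ comes from a poll with matrix $\rho^2(H+\mathrm{Id})$ started at round $t$ of a fresh trace.

We need Pinelis' inequality [15, Theorem 3.5]. If $D_1,\ldots,D_m$ are martingale differences in a Hilbert space with $\|D_s\|\le2$, then $\mathbb P(\|\sum_sD_s\|\ge r)\le2e^{-r^2/(8m)}$.

### A.2 Proofs

**Lemma 1.** *With probability at least $0.99$ over the traces, for all $t\ge1$ and $\rho\in\{1,2,4,\ldots,2^{h-1}\}$, the list Learn$(t,\rho)$ satisfies*
$$\max_{H\in\mathcal H}\ \frac1m\sum_{s=1}^m\langle H,\bar Z(H_s)\rangle\le3.$$

*Proof.* The stopping rule gives $\langle H_s+\mathrm{Id},Z_s\rangle\le1$. Hence $\langle H_s,Z_s\rangle\le1$ and $\|Z_s\|_F=\operatorname{tr}Z_s\le1$. Every $H\in\mathcal H$ has $\|H\|_F\le N$. With $\eta=N/\sqrt m$, nonexpansiveness of the projection gives
$$\|H_{s+1}-H\|_F^2\le\|H_s-H\|_F^2-2\eta\langle H-H_s,Z_s\rangle+\eta^2.$$
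Summing over $s$,
$$\frac1m\sum_s\langle H,Z_s\rangle\le1+\frac{N^2}{2\eta m}+\frac\eta2=1+\frac N{\sqrt m}\le2.$$

The matrix $H_s$ depends only on the first $s-1$ traces. So $Z_s-\bar Z(H_s)$ are martingale differences of Frobenius norm at most $2$. Their sum has norm at most $m/N$, except with probability $2e^{-m/(8N^2)}\le1/(100Rh)$. On that event, replacing $Z_s$ by $\bar Z(H_s)$ increases the last display by at most $1$, for every $H$.

Take a union bound over $t\le R$ and the $h$ radii. For $t>R$ the padded process is deterministic, so the differences vanish. ∎

**Lemma 2.** *Conditionally on traces satisfying Lemma 1, $\mathbb E\|g_k-\nabla f(x_k)\|\le3(h+1)\epsilon$ for every $k$.*

*Proof.* First consider a poll with matrix $2N^2\mathrm{Id}$. The minimization in (1) separates over clients. An absent client contributes $2$, so all clients have appeared when the poll stops. With $\beta_i=\nu^2/(N^2n_i)$, the stopping condition reads
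$$\sum_i\frac{2\beta_i}{2+\beta_i}\le1.$$
This forces every $\beta_i\le2$, and hence $\sum_i\beta_i\le2$. The counts are independent of the gradient samples drawn in the poll. Given the counts, the mean squared error is thus at most $\epsilon^2\sum_i\beta_i\le2\epsilon^2$.

Now consider a difference poll with $\rho=\rho_k$, and condition on everything before $H$ is drawn. The vectors $v_i=\nabla f_i(x_k)-\nabla f_i(x_{k-\rho})$ are then fixed, and $\|v_i\|\le\rho\epsilon$. So the matrix $H^v_{ij}=\langle v_i,v_j\rangle/(\rho\epsilon)^2$ belongs to $\mathcal H$. Each answer is unbiased, with variance at most $2\sigma^2/\lfloor I/2\rfloor\le6\nu^2\epsilon^2$. Given also $H$ and the participation sets,
$$\mathbb E\Big\|\sum_ia_i\bar g_i-\frac1N\sum_iv_i\Big\|^2\le\epsilon^2\rho^2(a-u)^\top H^v(a-u)+6\epsilon^2\nu^2\sum_{n_i>0}\frac{a_i^2}{n_i}.$$
The last term is at most $6\epsilon^2$ by the stopping rule. By Assumption 2, the remaining rounds are distributed as in a fresh trace. The first term therefore has mean $\frac{\epsilon^2}m\sum_s\langle H^v,\bar Z(H_s)\rangle\le3\epsilon^2$.

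Every poll thus has expected error at most $3\epsilon$. The map $k\mapsto k-\rho_k$ deletes the lowest nonzero binary digit of $k$. So the error of $g_k$ is a sum of errors from at most $h$ difference polls and one full poll. ∎

**Lemma 3.** *The probability that the algorithm has not finished by round $R$ is at most $6(\Lambda+N_0)/\mathcal C_\epsilon(R)$. Its expected number of rounds is at most $3\Gamma^+(\Lambda+N_0)$.*

*Proof.* The matrix $G$ of poll $k$ satisfies $1\le|G|\le\sqrt2\rho_k\le2N$. Also
$$\sum_{k=1}^{T-1}\rho_k\le\sum_{j=0}^h2^j\Big\lfloor\frac{T-1}{2^j}\Big\rfloor\le(h+1)(T-1)\le\Lambda.$$
Including the initial poll, if there is one, the sum is at most $\Lambda+N_0$.

Condition on the history when poll $k$ starts, at round $t_1$ with matrix $G$. Define $t_{l+1}=t_l+w_{t_l}(G)$, using the padded process. The windows $[t_l,t_{l+1}-1]$ resolve $G$ independently, each with probability at least $1/2$. By monotonicity, the poll ends no later than the first window that does so. Hence the number $X_k$ of these windows that the poll meets has $\mathbb EX_k\le2$. Padding can only decrease $w_t$, so each window has length at most $\sqrt2\,\Gamma^+\rho_k$. This proves the second claim.

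Take a nonempty initial segment of one of these windows, contained in $[R]$. By minimality of $w_{t_l}(G)$, removing its last round leaves either nothing or a window blocked by $G$. The segment therefore has a partition of price at most $|G|+1\le3\rho_k$.

If the algorithm has not finished by round $R$, its polls cover $[R]$. In that case $\mathcal C_\epsilon(R)\le\sum_k3\rho_kX_k$. The right side has mean at most $6(\Lambda+N_0)$, and Markov's inequality proves the first claim. ∎

**Proof of Theorem 1.** Let $e_k=g_k-\nabla f(x_k)$. Then
$$\langle\nabla f(x_k),g_k/\|g_k\|\rangle\ge\|g_k\|-\|e_k\|\ge\|\nabla f(x_k)\|-2\|e_k\|.$$
By smoothness,
$$f(x_{k+1})\le f(x_k)-\frac\epsilon L\Big(\|\nabla f(x_k)\|-2\|e_k\|-\frac\epsilon2\Big),$$
and this inequality also holds when $g_k=0$. Sum over $k$ and apply Lemma 2. For traces satisfying Lemma 1,
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|\le\frac{\Lambda\epsilon}T+6(h+1)\epsilon+\frac\epsilon2\le8(h+1)\epsilon.$$
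The output of the padded run then violates the claimed bound with probability at most $0.05$. The traces fail with probability at most $0.01$. By Lemma 3, the rounds run out with probability at most $0.04$. ∎

## B Proof of Theorem 2 and Corollaries 1 and 2

### B.1 Preliminary Definitions

The first lemma makes the hidden mean small without making it easy to estimate.

**Lemma 4.** *For $G\succeq0$, let*
$$G'=G-\frac{Guu^\top G}{1+u^\top Gu}.$$
*Then $0\preceq G'\preceq G$, and $V(G',n)=V(G,n)/(1+V(G,n))$ for every $n$.*

*Proof.* Let $z\sim\mathcal N(0,G)$ and $o=u^\top z+\zeta$, where $\zeta$ is an independent standard Gaussian. The covariance of $z$ given $o$ is $G'$, which proves the first claim. It also shows that the variance of $u^\top z$, given $o$ and the observations counted by $n$, is $V(G',n)$.

Now condition in the other order. Given the observations, $u^\top z$ is Gaussian with variance $V=V(G,n)$. Observing $o$ reduces this to $V/(1+V)$. ∎

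Fix matrices $G_1,\ldots,G_k\succeq0$ with
$$\sum_{j=1}^k(1+|G_j|)\le c_0\Lambda,\tag{3}$$
where $c_0$ is a small universal constant. Define their *clearing times* by $\tau_0=0$ and
$$\tau_j=\inf\{t>\tau_{j-1}:n_{(\tau_{j-1},t]}\text{ resolves }G_j\}.$$

**Covariances.** Split the clients into sets $Q_1,Q_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let
$$\Sigma_*=\sum_{l=1}^2\frac{N^2}{2|Q_l|^2}\mathbf 1_{Q_l}\mathbf 1_{Q_l}^\top.$$
Then $|\Sigma_*|\le3$. For $z\sim\mathcal N(0,\Sigma_*)$, the variance of $u^\top z$ is $1$, and its variance given any one $z_i$ is $1/2$. Stages with this covariance will stop a client from advancing alone through local steps.

We use blocks $b=0,\ldots,2k$. Set $\Sigma_0=\mathbf 1\mathbf 1^\top$, and for $j\ge1$ set
$$\Sigma_{2j-1}=\begin{cases}G_j'&\text{if }u^\top G_ju>1,\\ \Sigma_*&\text{otherwise,}\end{cases}\qquad\Sigma_{2j}=\Sigma_*.$$
Lemma 4 with $n=0$ shows that $u^\top\Sigma_bu\in[1/2,1]$ for all $b$. The numbers $\varrho_b=\max\{1,|\Sigma_b|\}$ satisfy $\sum_b\varrho_b\le7c_0\Lambda$.

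**Scales.** For a large universal constant $C_1$, put
$$r_b=\frac{C_1\epsilon}L\max_l2^{-|b-l|}\varrho_l.$$
Then
$$r_b\ge\frac{C_1\epsilon\varrho_b}L,\qquad\frac12\le\frac{r_b}{r_{b-1}}\le2,\qquad\epsilon\sum_br_b\le\frac{3C_1\epsilon^2}L\sum_b\varrho_b\le21C_1c_0\Delta.\tag{4}$$

**Hidden vectors.** Draw vectors $v_{b,i}\in\mathbb R^d$ as follows. Independently for each block $b$ and each of the $d$ coordinates, the $N$ client values have law $\mathcal N(0,\Sigma_b/d)$. Let $\bar v_b=\frac1N\sum_iv_{b,i}$. By the law of large numbers, the event
$$\mathcal V=\{1/2\le\|\bar v_b\|\le2\ \text{ and }\ \|v_{b,i}\|\le2\varrho_b\ \text{ for all }b,i\}$$
has probability tending to $1$ as $d\to\infty$.

**Objectives.** Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1/5]$ and $0$ on $[2/5,\infty)$. Fix a smooth function $\omega$ with $0\le\omega'\le1$ that is the identity on $[0,3]$ and constant on $[4,\infty)$.

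Let $\phi(y)=\omega(\|y\|)y/\|y\|$, with $\phi(0)=0$. Then $\phi(y)=y$ for $\|y\|\le3$, and everywhere $\|\phi\|\le4$ and $\|D\phi\|\le1$. The first two derivatives of $\phi$ and of $y\mapsto\psi(\|y\|)$ are bounded in operator norm independently of $d$.

Write $x=(x^{(0)},\ldots,x^{(2k)})$ and $y_b=x^{(b)}/r_b\in\mathbb R^d$. Define the gates
$$\psi_{-1}=1,\qquad\psi_b=\psi(\|y_b-\bar v_b\|),\qquad\Theta_b=\psi_{b-1}\prod_{l=b}^{2k}(1-\psi_l).$$
The sum $\sum_b\Theta_b$ telescopes and is at most $1$. The instance is
$$f_i(x)=\epsilon\sum_br_b\Big[\tfrac12\|y_b\|^2-\psi_{b-1}\big(8+\langle v_{b,i},\phi(y_b)\rangle\big)\Big],$$
$$F_i(x;\xi)=f_i(x)-\epsilon\sum_br_b\,\Theta_b\,\langle\xi_b,\phi(y_b)\rangle,$$
where the $\xi_b\sim\mathcal N\big(0,\frac{\sigma^2}{2\epsilon^2d}\mathrm{Id}\big)$ are independent. The average $f$ is obtained by replacing $v_{b,i}$ with $\bar v_b$.

### B.2 Proofs

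**Lemma 5.** *There are universal $C_1$ and $c_0$ such that, on $\mathcal V$ and for all large $d$, the instance satisfies Assumption 1. Moreover, $\|\nabla f(x)\|\ge\epsilon/5$ whenever $\|y_{2k}-\bar v_{2k}\|>1/5$.*

*Proof.* *Smoothness.* Summand $b$ of $f_i$ involves only blocks $b-1$ and $b$. Its bracket has Hessian norm at most $C\varrho_b$ in the $y$ variables. By (4), the summand has Hessian norm at most $4C\epsilon\varrho_b/r_b\le4CL/C_1$ in the $x$ variables. Summands of the same parity involve disjoint blocks, so $C_1=8C$ makes $f_i$ $L$-smooth.

*Gap.* On $\mathcal V$ we have $0\le8+\langle\bar v_b,\phi\rangle\le16$. Hence $f(0)\le0$ and $\inf f\ge-16\epsilon\sum_br_b$. By (4), the choice $c_0=1/(336C_1)$ gives a gap of at most $\Delta$.

*Noise.* The gradient error is linear in $\xi$, so it has mean zero. It has two parts. The first has block $b$ equal to $-\epsilon\Theta_bD\phi(y_b)^\top\xi_b$, and its second moment is at most $\frac{\sigma^2}2\sum_b\Theta_b^2\le\sigma^2/2$. The second is $-\epsilon\sum_br_b\langle\xi_b,\phi(y_b)\rangle\nabla\Theta_b$, with second moment at most
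$$\frac{8\sigma^2}d\sum_br_b^2\|\nabla\Theta_b\|^2.$$
The sum is bounded uniformly in $x$, $v$ and $d$. So the total variance is at most $\sigma^2$ for large $d$.

*Gradient.* Let $b$ be the first index with $\|y_b-\bar v_b\|>1/5$. Then $\psi_{b-1}=1$, and
$$\epsilon^{-1}\nabla_{x^{(b)}}f=y_b-D\phi(y_b)^\top\bar v_b+\theta\,(y_b-\bar v_b).$$
The last term comes from differentiating $\psi_b$ in summand $b+1$, and is absent if $b=2k$. We have $\theta\ge0$, because $\psi'\le0$ and $8+\langle\bar v_{b+1},\phi\rangle\ge0$.

If $\|y_b\|\le3$, the right side equals $(1+\theta)(y_b-\bar v_b)$, whose norm exceeds $1/5$. If $\|y_b\|>3$, then $\|y_b-\bar v_b\|>1$, so $\theta=0$ and the norm is at least $3-2=1$. ∎

**Lemma 6.** *Under (3), for every algorithm as in Theorem 2 there is an instance satisfying Assumption 1 on which*
$$\mathbb P\big(\|\nabla f(\hat x)\|\ge\epsilon/5\big)\ge\mathbb P(\tau_k>R)-0.05.$$
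*This does not require independence between rounds.*

*Proof.* Fix the algorithm's seed and a participation sequence with $\tau_k>R$. Draw in advance the $I$ samples of each participating client in each round. Define the *frontier* of a round $t\le R$ by
$$b(t)=\begin{cases}2j-1&\text{if }\tau_{j-1}<t<\tau_j,\\ 2j&\text{if }t=\tau_j.\end{cases}$$
It is nondecreasing, lies in $[1,2k-1]$, and takes each even value at most once.

*An ideal run.* In round $t$, answer queries using the formula for $F_i$ with $\psi_l$ replaced by $0$ for all $l\ge b(t)$. As the warm start, supply the vector that equals $-\epsilon\bar v_0$ in block $0$ and vanishes elsewhere. On $\mathcal V$ this is $\nabla f(0)$.

With $b=b(t)$, the replacement gives $\Theta_b=\psi_{b-1}$ and $\Theta_l=0$ for $l>b$. So a reply to client $i$ depends on the random variables of block $b$ only through the sum $v_{b,i}+\xi_b$. It does not depend on the random variables of later blocks.

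*The means stay hidden.* Consider a query by client $i$ in round $t$ of the ideal run, and let $b=b(t)$. The query point is determined by the hidden vectors and noise of blocks below $b$, together with the following sums from block $b$. Let $\mathcal F$ denote this information.

- If $b=2j-1$, include all sums from rounds $(\tau_{j-1},t]$, and let $n$ be the counts of those rounds. Since $t<\tau_j$, we have $V(G_j,n)>1$. Hence $\Sigma_b=G_j'$, and $V(\Sigma_b,n)>1/2$ by Lemma 4. After scaling a coordinate by $\sqrt d$, the $I$ sums from one appearance amount to one observation with noise variance $\nu^2/2$. Each coordinate of $\bar v_b$ therefore has conditional variance at least $1/(4d)$.
- If $b=2j$, no earlier round had this frontier. Only client $i$'s own sums need to be included. Each coordinate of $\bar v_b$ has conditional variance at least $1/(2d)$.

For $l>b$, the vector $\bar v_l$ is independent of $\mathcal F$ and has coordinate variance at least $1/(2d)$.

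Thus, for every $l\ge b$, the conditional law of $\bar v_l$ is an isotropic Gaussian with coordinate variance at least $1/(4d)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. Hence
$$\mathbb P\big(\|y_l-\bar v_l\|\le2/5\mid\mathcal F\big)\le\mathbb P\big(\chi_d^2\le\tfrac{16}{25}d\big)=:\delta_d,$$
and $\delta_d\to0$. The same bound holds for block $2k$ of the output, because the ideal run is independent of $\bar v_{2k}$.

*Coupling.* There are at most $(NIR+1)(2k+1)$ such events. Suppose that none occurs and that $\mathcal V$ holds. Then, at each query, all replaced gates really do vanish on a neighborhood of the query point. By induction over the queries, the real and ideal runs agree. Lemma 5 gives $\|\nabla f(\hat x)\|\ge\epsilon/5$.

Choose $d$ so large that Lemma 5 applies and
$$\mathbb P(\mathcal V^c)+(NIR+1)(2k+1)\delta_d\le0.05.$$
This choice does not depend on the seed or the participation sequence. Average over both, and then fix the realization of the hidden vectors in $\mathcal V$ so that the claimed bound holds. ∎

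**Proof of Theorem 2.** Take an optimal partition in (2), and let $q=\lceil\log_2(20R)\rceil$. Build a list of matrices by going through its windows in order.

- For a single round, append the zero matrix.
- For a longer window $J$, append $q$ copies of a matrix $G_J$ that blocks $J$ and has $|G_J|\le2\pi(J)$.

Finally append one more zero matrix. Then $\sum_j(1+|G_j|)\le4q\,\mathcal C_\epsilon(R)$, so (3) holds if $c$ is small enough.

Call a longer window $J$ *bad* if it contains $q$ disjoint subwindows that each resolve $G_J$. Scan $J$ from the left, and cut whenever the counts since the previous cut resolve $G_J$. By monotonicity, a bad window produces at least $q$ cuts. After any cut, another occurs only if the rest of $J$ resolves $G_J$. By independence and monotonicity, this has conditional probability below $1/2$, as does the first cut. So $J$ is bad with probability at most $2^{-q}$. With probability at least $1-R2^{-q}\ge0.95$, no window is bad.

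On that event, we claim that the last matrix assigned to each window is cleared no earlier than the last round of that window. This follows by induction over the windows. For a single round, it holds because clearing times increase by at least one. For a longer window, clearing all $q$ copies sooner would make the window bad. The final zero matrix then gives $\tau_k>R$, and Lemma 6 completes the proof. ∎

**Proof of Corollary 1.** By monotonicity in $\epsilon$, we have $\mathcal C_\epsilon(R)\ge\Delta L/\epsilon_R^2$ for $\epsilon>\epsilon_R$, and the reverse inequality for $\epsilon<\epsilon_R$.

For the upper bound, apply Theorem 1 with $\epsilon=20\epsilon_R$. Its hypothesis holds because $150(\frac1{400}+\frac1{300})<1$. For the lower bound, apply Theorem 2 with $\epsilon=c'\epsilon_R/\sqrt{\log(2R)}$, where $c'$ is a small constant. ∎

**Proof of Corollary 2.** If $R\ge75\Gamma^+(\Lambda+N)$, Lemma 3 and Markov's inequality show that the rounds run out with probability at most $0.04$. The rest of the proof of Theorem 1 is unchanged.

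For the lower bound, fix $G$ with $1\le|G|\le2N$, and let $w=\inf_tw_t(G)$. Use $k=\lfloor c_0\Lambda/(2|G|)\rfloor$ copies of $G$, so that (3) holds. Since $\Lambda\ge CN$, we have $k\ge\max\{25,\ c_0\Lambda/(4|G|)\}$.

Given the past, each copy takes at least $w$ rounds to clear with probability at least $1/2$. By Hoeffding's inequality,
$$\tau_k\ge\frac{kw}4\ge\frac{c_0\Lambda}{16}\cdot\frac w{|G|}$$
with probability at least $1-e^{-k/8}\ge0.95$. Choose $G$ nearly attaining $\Gamma^-$ and apply Lemma 6. ∎

## C Proofs for Specific Participation Patterns

**Proof of Corollary 4.** Put $W_q=\max_j(j/N)^{1/q}/p_j$. Since $\sum_ip_i^{-q}\ge jp_j^{-q}$ and $p_i^{-q}\le W_q^qN/i$,
$$W_q\le M_q\le\lambda^{1/q}W_q.\tag{5}$$

*Lower bounds.* Any matrix of radius $1$ shows that $\Gamma\ge1$. Now fix $j\in[N]$.

First take $G=\frac{4N^2}j\operatorname{diag}(\mathbf 1_{[j]})$, which has radius $2N/\sqrt j$. Each absent client in $[j]$ contributes $4/j$ to $V$. So resolving $G$ requires seeing at least $3j/4$ of these clients. In at most $1/(4p_j)$ rounds, this has probability at most $1/3$ by Markov's inequality. Thus $\Gamma\ge\sqrt j/(8Np_j)$, and maximizing over $j$ gives $\Gamma\ge W_2/(8\sqrt N)$.

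Next take $G=\rho^2\mathbf 1_{[j]}\mathbf 1_{[j]}^\top$ with $\rho=2N/j$. Let $Y=\sum_{i\le j}n_i$. For $\nu>0$,
$$V(G,n)=\frac4{1+\rho^2Y/\nu^2},$$
so resolving $G$ requires $Y\ge3\nu^2/\rho^2$. In $w$ rounds, $\mathbb EY\le wjp_j$. Hence $G$ blocks all windows of length at most $\nu^2/(\rho^2jp_j)$. This gives $\Gamma\ge\nu^2W_{1/2}/(8N)$.

For every $\nu\ge0$, resolving the same matrix also requires $Y\ge1$. For nested clients this has probability at most $wp_j$, which gives $\Gamma\ge W_1/6$. All stated lower bounds now follow from (5).

*Upper bounds.* Fix $G$ with $\rho=|G|\ge1$, and a window of length $w$. We give weight zero to the $j=\lfloor N/(4\rho)\rfloor$ rarest clients. The others satisfy
$$\sum_{i>j}\frac1{p_i}\le N^2W_{1/2}\sum_{i>j}\frac1{i^2}\le\frac{2N^2M_{1/2}}{j+1}\le8\rho NM_{1/2}.\tag{6}$$

For a general law, set $a_i=1/N$ if $i>j$ and $n_i\ge wp_i/2$, and set $a_i=0$ otherwise. Let $D$ be the number of clients with $n_i<wp_i/2$. Each $n_i$ is binomial, so Chebyshev's inequality gives $\mathbb ED\le4NM_1/w$. By (6),
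$$V(G,n)\le\Big(\frac14+\frac{\rho D}N\Big)^2+\frac{16\rho\nu^2M_{1/2}}{wN}.$$
Take $w\ge32\rho(M_1+\nu^2M_{1/2}/N)$. With probability at least $1/2$ we have $D\le N/(4\rho)$, and then $V\le3/4$. This proves the general upper bound.

For independent clients, let $s_i=1-(1-p_i)^w$. Use the Horvitz–Thompson weights $a_i=\mathbb 1\{n_i>0\}/(Ns_i)$ for $i>j$. Besides the binomial marginals, we use only the property
$$\operatorname{Cov}(a)\preceq2\operatorname{diag}(\operatorname{Var}a_i).\tag{7}$$

We need two bounds:
$$\frac{1-s_i}{s_i}\le\frac1{e^{wp_i}-1}\le\frac2{(wp_i)^2},\qquad\frac1{s_i^2}\,\mathbb E\frac{\mathbb 1\{n_i>0\}}{n_i}\le\frac8{wp_i}.$$
To check the second, suppose first that $wp_i\le1$. Its left side is then at most $1/s_i\le2/(wp_i)$. If $wp_i>1$, use $s_i\ge1/2$, $\mathbb 1\{n_i>0\}/n_i\le2/(n_i+1)$ and $\mathbb E[1/(n_i+1)]\le1/(wp_i)$.

Split the quadratic term of (1) into bias and variance. By (6) and (7),
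$$\mathbb EV(G,n)\le\frac1{16}+\frac{4\rho^2M_2^2}{w^2N}+\frac{64\rho\nu^2M_{1/2}}{wN}.$$
This is below $1/2$ when
$$w\ge\rho\Big(\frac{6M_2}{\sqrt N}+\frac{256\,\nu^2M_{1/2}}N\Big).\tag{8}$$
By Markov's inequality, $G$ does not block such a window. Rounding $w$ up adds at most $1$ to $w/\rho$. ∎

**Proof of Corollary 3.** *Upper bound.* Any $w\bar K$ consecutive rounds visit each group $w$ times. Each count is therefore binomial with parameters $w$ and $p=S\bar K/N$, and different groups are independent.

Two clients in the same group are both absent with probability at most $(1-p)^{2w}$. Within a group of at least two clients, the indicators $\mathbb 1\{n_i>0\}$ thus have covariance $(\alpha+\beta)\mathrm{Id}-\beta\mathbf 1\mathbf 1^\top$, where $\alpha$ is their variance and $0\le\beta\le\alpha$. So (7) holds, and it holds trivially for groups of one client.

We may therefore apply (8) with every $M_q=1/p$. Multiplying the resulting number of cycles by $\bar K$ gives
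$$\Gamma^+\le\bar K+\frac{6\sqrt N}S+\frac{256\,\nu^2}S.$$

*Lower bound.* Resolving $4N\,\mathrm{Id}$ requires $3N/4$ distinct clients, so $\Gamma^-\ge3\sqrt N/(8S)$. Resolving $4\mathbf 1\mathbf 1^\top$ requires $3\nu^2$ appearances, so $\Gamma^-\ge3\nu^2/(2S)$.

It remains to show $\Gamma^-\gtrsim\bar K$. For $\bar K<4$ this follows from $\Gamma^-\ge1$. Otherwise, split the cycle into four arcs, each containing at least $\lfloor\bar K/4\rfloor\ge\bar K/8$ groups. Let $B_1,\ldots,B_4$ be their sets of clients, and take
$$G=64\sum_{l=1}^4\mathbf 1_{B_l}\mathbf 1_{B_l}^\top,$$
which has radius $8\le2N$. Any window of $\lfloor\bar K/4\rfloor$ rounds misses at least two arcs. Each missed arc contributes $64(|B_l|/N)^2\ge1$ to $V$, so the window is blocked. Hence $w_t(G)>\bar K/4$ for every $t$, and $\Gamma^-\ge\bar K/32$. ∎
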